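# Timed Context-Free Logic with Parity Quantifiers: A Dichotomy for MSO-Definable Timing Operators over Finite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-Clock Nested Temporal Logic (EC_NTL) is a tractable logic for real-time recursive programs. We extend it with a sentence-level *parity quantifier*, which counts the valuations of a proposition modulo two, and we prove three results over finite timed words. First, the new logic is closed under negation, and its satisfiability and model-checking problems remain EXPTIME-complete. Second, a language definable in metric monadic second-order logic (MSO) is expressible in it exactly when the language has finite *degree*, a machine-independent measure of its dependence on timestamps. In particular, the logic subsumes every negation-closed formalism that can be translated into Visibly Pushdown Timed Automata. Third, the logic is maximal in the following sense. Take any metric-MSO property of timed sequences without calls and returns, and add it as a sentence-level operator. Then either expressiveness and complexity are unchanged, or satisfiability becomes undecidable. The degree of the property determines which case holds.

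## 1 Introduction

Model checking of recursive programs needs specifications that can relate a call to its return. Visibly Pushdown Automata (VPA) [7] and the temporal logic CaRet [3] provide them. Both are closed under negation, so verification reduces to an emptiness test.

**Real-time specifications of pushdown systems.** Timed automata are not closed under complement [2]. The same holds for Visibly Pushdown Timed Automata (VPTA), whose universality problem is undecidable already with one clock [20]. The usual remedy is to isolate a fragment that is closed under negation. Without a stack, examples are event-clock automata [5], the logic MITL [4], bounded two-way automata [6], and the logics of [15]. With a stack, there are the event-clock automata of [22] and Event-Clock Nested Automata (ECNA) [10].

Bozzelli, Murano and Peron [11] introduced two logics for this setting. The first, EC_NTL, is EXPTIME-complete and incomparable with ECNA. The second, Nested Metric Temporal Logic (NMTL), is undecidable on finite words even without past modalities. This contrasts with the stack-free case, where punctual constraints in one time direction are decidable on finite words [18, 19].

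These results concern individual formalisms. They do not say whether one tractable logic contains all the robust fragments, or what distinguishes a harmless timing construct from one that destroys decidability.

**Our contribution.** We study both questions over finite timed words. Auxiliary propositions are the natural way to strengthen a temporal logic, but existential quantification together with negation expresses universality of timed automata. We therefore use the quantifier $\oplus q$, "for an odd number of valuations of $q$". It agrees with $\exists q$ whenever there is at most one witness. We call the resulting logic ⊕EC_NTL and prove the following.

1. *Tractability.* The logic is equivalent to VPTA that accept by an odd number of runs. Satisfiability, and model checking of ordinary nondeterministic VPTA, are EXPTIME-complete (Theorems 1 and 2).
2. *Expressiveness.* Perturb several timestamps independently within one time unit. Membership in a language is then a polynomial over $\mathbb F_2$ in the perturbations. A language definable in metric MSO, for instance by a VPTA or an NMTL formula, is expressible in ⊕EC_NTL iff these polynomials have bounded degree (Theorem 3). This covers every VPTA language whose complement is a VPTA language (Corollary 1).
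3. *Maximality.* Let $P$ be a metric-MSO property of timed sequences without calls and returns. Allow sentences to apply $P$ to any subsequence of events that they can select. If $P$ has finite degree, this adds nothing. Otherwise it makes the logic undecidable (Theorem 4).

The third item is our main result. The operator $P$ may use both time directions and unbounded horizons, and it may be sensitive to timestamps only on words of a very complicated form. The reduction has no description of those words, so it must remain sound on all others.

| Logic, over finite words | Satisfiability and model checking |
|---|---|
| EC_NTL [11] | EXPTIME-complete |
| future NMTL [11] | undecidable |
| **⊕EC_NTL** | **EXPTIME-complete** |
| **⊕EC_NTL[$P$], $P$ of finite degree** | **EXPTIME-complete, no new languages** |
| **⊕EC_NTL[$P$], $P$ of infinite degree** | **undecidable** |

*Table 1. New results are in bold. $P$ is a fixed operator as in item 3.*

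**Related work.** Deciding equivalence by linear algebra goes back to Schützenberger [21]; see [16] for weighted VPA. Bojańczyk, Klin and Moerman [9] extend the method to weighted register automata, and the alternating sums they call cogs are relatives of our cubes. Klin, Lasota and Toruńczyk [17] show that complementable register automata with equality tests and no guessing can be determinized. The timed analogue already fails for event-predicting automata [5]. The closest maximality theorems we know are untimed: adding a non-regular language to a formalism with negation and existential projection leads to undecidability [8, 23]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

For a real $t$, the *phase* of $t$ is $\{t\}=t-\lfloor t\rfloor$, and we put $\langle t\rangle=\lfloor t\rfloor+\lceil t\rceil$. For an integer $c$, the number $\langle t\rangle$ compares with $2c$ exactly as $t$ compares with $c$. Intervals in formulas and guards are nonempty, with endpoints in $\mathbb N\cup\{\infty\}$ written in binary.

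A *timing* is a sequence of reals $\tau_0\le\dots\le\tau_{n-1}$ with $n\ge1$. A *timed word* is a pair $(\sigma,\tau)$ of a word and a timing of the same length. The logics of [11] only see differences of timestamps. We therefore identify timings that differ by a translation, and normally take $\tau_0=0$.

The *profile* of $\tau$ is the map $u(i,j)=\langle\tau_j-\tau_i\rangle$ for $i<j$. When $\tau_0=0$, it carries the same information as the integer parts of the timestamps together with the order of their phases. Two profiles are *$K$-equivalent* if they agree after truncating all entries at $2K+1$. A language is *$K$-invariant* if membership of $(\sigma,\tau)$ depends only on $\sigma$ and the $K$-equivalence class of the profile.

**Pushdown alphabets and paths.** Letters are partitioned into calls, returns and internal letters. Calls and returns are matched like brackets, and some may remain unmatched. In logics, a letter is a set of propositions containing exactly one of $\mathit{call},\mathit{ret},\mathit{int}$.

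The *abstract successor* of a call is its matching return, if there is one. The abstract successor of any other position $i$ is $i+1$, provided this position exists and is not a return. Each position $i$ has three paths:

- its *global path* consists of all positions;
- its *abstract path* is the maximal chain of abstract successors through $i$;
- its *caller path* consists of $i$ and the calls before $i$ that are unmatched or matched after $i$.

**Automata.** A VPTA has finitely many states, some initial and some final, a stack, and finitely many clocks, which are zero at position $0$. A transition reads a letter, tests a conjunction of constraints $z\in I$ on clocks, and then resets some clocks. It pushes one symbol on a call, pops one on a return (reading $\bot$ if the stack is empty), and ignores the stack otherwise. A VPA is a VPTA without clocks.

A run is a sequence of transitions, and we allow parallel copies of a transition. It is accepting if it leads from an initial state with empty stack to a final state. We write $L(\mathcal A)$ for the set of timed words with an accepting run, and $L_\oplus(\mathcal A)$ for the set of those with an odd number of accepting runs. A language is *complementable* if both it and its complement have the form $L(\mathcal A)$.

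**Monadic second-order logic.** Untimed MSO has letter predicates, the order of positions, and the matching relation. We use the following theorem.

**Fact 1** [7]. *A set of finite words over a pushdown alphabet is MSO-definable iff it is accepted by a VPA iff it is accepted by a deterministic VPA. The translations are effective.*

*Metric MSO* also has atoms "$x<y$ and $\tau_y-\tau_x\in I$". A timed language is *definable* if it is definable in metric MSO. All languages $L(\mathcal A)$ and all NMTL languages are definable, by transcribing their semantics. Every definable language is $K$-invariant for some $K\ge1$.

## 3 Event-Clock Nested Temporal Logic with Parity Quantifiers

Formulas of EC_NTL [11] are built from propositions, Boolean connectives, and the following modalities:

- next, until, and $\rhd_I$, along the global or abstract path;
- previous, since, and $\lhd_I$, along the global, abstract or caller path.

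For $\rhd_I\psi$, the *target* of a position is the nearest strictly later position on its path that satisfies $\psi$. The formula holds if the target exists and its distance in time belongs to $I$. The modality $\lhd_I$ is symmetric. A word satisfies a formula if position $0$ does.

The *sentences* of ⊕EC_NTL are given by

$$\Phi ::= \varphi \mid \neg\Phi \mid \Phi\wedge\Phi \mid \oplus q.\,\Phi$$

where $\varphi$ is an EC_NTL formula and $q\notin\{\mathit{call},\mathit{ret},\mathit{int}\}$. A word $w$ satisfies $\oplus q.\Phi$ if an odd number of sets $X$ of positions have the following property: $w$, with $q$ made true exactly on $X$, satisfies $\Phi$. Quantifiers never occur under temporal modalities.

*Satisfiability* asks whether a sentence has a model. *Model checking* asks, given a VPTA $\mathcal B$ and a sentence $\Phi$, whether every word of $L(\mathcal B)$ satisfies $\Phi$.

**Theorem 1.** *Over finite timed words, ⊕EC_NTL expresses exactly the languages $L_\oplus(\mathcal A)$, and both translations are effective. From a sentence, $\mathcal A$ can be built in exponential time, with linearly many clocks and no larger constants.*

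*Proof.* We first translate an EC_NTL formula into a VPTA with at most one accepting run on each word. The treatment of clocks follows the innermost/outermost argument of [10, 13].

The automaton guesses the truth value of every subformula at every position. For a timed subformula with interval $I$, and a position that has a target, it also guesses whether the distance is below, inside, or above $I$. These guesses assert bounds from a list of at most two lower and two upper bounds. Fix one bound. Let $F$ be the set of pairs $(i,j)$, $i<j$, formed by a position and its target, for which this bound is asserted.

No two pairs $(i,j),(i',j')$ of $F$ satisfy $i<i'<j<j'$:

- On the global path, or on a single abstract path, one target would lie strictly between the other position and its target.
- If the pairs lie on different abstract paths, then $i'$ is strictly inside a matched call–return pair within $[i,j]$. So is its whole abstract path, which gives $j'<j$.
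- For a caller modality, $i'$ is on the caller path of $j'$, hence on that of $j$. It would be a nearer target than $i$.

An upper bound needs checking only on the inclusion-maximal intervals of $F$, and a lower bound only on the inclusion-minimal ones. By the above, two such extremal intervals share at most an endpoint. The automaton guesses their endpoints and checks the bound with one clock.

For each subformula, the remaining conditions on the guesses form an untimed MSO sentence from a fixed finite list. By Fact 1, a deterministic VPA of constant size checks them. We take the product of these VPA and require the whole formula to be true at position $0$. Exactly one guess is correct on each word, as required.

For conjunction, the product automaton multiplies the numbers of accepting runs. For negation, add a disjoint component with exactly one accepting run on every word. For $\oplus q$, make every transition ignore $q$, keeping parallel copies. The runs on $w$ then correspond to pairs of a valuation of $q$ and an old run. The size remains exponential.

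Conversely, given $\mathcal A$, introduce one proposition for each transition. An EC_NTL formula can state that these propositions describe an accepting run:

- consecutive states are compared by the global next modality;
- pushes and pops are compared by the abstract next modality, and returns without an abstract predecessor read $\bot$;
- a constraint $z\in I$ after position $0$ becomes the global formula $\lhd_I(\mathit{first}\vee\mathit{reset}_z)$.

Applying $\oplus$ to all the new propositions counts accepting runs modulo two. ∎

## 4 Profiles of Timed Words

Fix a length $n$ and order profiles pointwise. Each profile has finitely many profiles below it. This order is an affine relative of the facial weak order [14]. We compute its Möbius inversion directly.

Let $u$ be the profile of $\tau$, where $\tau_0=0$. List the positions by increasing phase, with equal phases ordered by position. The list begins with $0$; close it into a cycle. We use the following terms.

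- A *link* is a pair $(i,j)$ such that $j$ follows $i$ on the cycle. Its *gap* is $\{\tau_j\}-\{\tau_i\}$, increased by $1$ for the closing link.
- A *tie* is a link with gap $0$. A *wall* is a link $(i,j)$ with $\tau_i<\tau_j$. A link can be both. Ties and walls satisfy $i<j$, and the closing link is neither.
- A pair $(i,j)$ *crosses* the cut $p$ if $i<p\le j$. The *width* of $u$ is the largest number of walls crossing one cut.

Links, ties and walls depend only on $u$. For $h<l$,

$$\text{the gaps on the cycle from } h \text{ to } l \text{ sum to } \{\tau_l-\tau_h\}. \tag{1}$$

Let $J$ be a set of walls. A *$J$-group* is a maximal segment of the list all of whose links are ties or belong to $J$. Positions increase along a group. Let $g(y)$ be the first position in the group of $y$, and let $t(y)$ be the number of ties of $J$ between $g(y)$ and $y$. For a sufficiently small $\varepsilon>0$, put

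$$\tau^J_y=\lfloor\tau_y\rfloor+\{\tau_{g(y)}\}-\varepsilon\, t(y).$$

Distinct groups occupy disjoint ranges of phases. Hence, for $y<z$, the number $u_J(y,z)=\langle\tau^J_z-\tau^J_y\rangle$ is

$$u_J(y,z)=\begin{cases}u(y,z)&\text{if } y,z \text{ are in different groups},\\ 2\lfloor\tau_z-\tau_y\rfloor&\text{if they are in one group and } t(y)=t(z),\\ 2\lfloor\tau_z-\tau_y\rfloor-1&\text{otherwise.}\end{cases}\tag{2}$$

A wall that is a tie spans at least one time unit, so these numbers are nonnegative. Thus $\tau^J$ is a timing with profile $u_J$. Note that $u_\emptyset=u$.

**Lemma 1.** *Let $v$ be a profile.*

*(a) $v\le u_J$ iff $v\le u$ and $v(e)<u(e)$ for all $e\in J$.*

*(b) If $v\le u$ and $v(e)=u(e)$ for every wall $e$ of $u$, then $v=u$.*

*Proof.* Let $v$ be the profile of $\tau'$ with $\tau'_0=0$, and put $\phi_y=\tau'_y-\lfloor\tau_y\rfloor$.

(a) By (2), $u_J\le u$, with strict inequality on $J$. This gives one direction. Conversely, assume the right-hand side. On each link $(i,j)$ inside a group we have $\phi_j\le\phi_i$, and the inequality is strict on ties of $J$. Chaining these inequalities from $y$ to $z$ gives the last two bounds in (2). The first bound holds since $v\le u$.

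(b) Consider a link $(i,j)$ other than the closing one. If $i<j$, it is a wall or has $u(i,j)=0$. In both cases $v(i,j)=u(i,j)$, so $\phi_i=\phi_j$ on a tie and $\phi_i<\phi_j$ otherwise. If $j<i$, then $\tau_i-\tau_j<\lfloor\tau_i\rfloor-\lfloor\tau_j\rfloor$. Since $v\le u$, the same bound holds for $\tau'_i-\tau'_j$, so again $\phi_i<\phi_j$.

Finally, $\phi_0=0$, and $v(0,y)\le u(0,y)$ gives $\phi_y<1$. Thus $\tau'$ and $\tau$ have the same integer parts and the same order of phases. ∎

**Proposition 1.** *For a function $f$ from profiles of length $n$ to $\mathbb F_2$, put $\hat f(u)=\sum_J f(u_J)$, where $J$ ranges over all sets of walls of $u$. Then*

$$f(v)=\sum_{u\le v}\hat f(u).$$

*Proof.* By induction along the order, there is a unique function $c$ with $f(v)=\sum_{u\le v}c(u)$ for all $v$. Then $\hat f(u)=\sum_{v\le u}c(v)\,|\{J: v\le u_J\}|$. By Lemma 1(a), the cardinality is $2^s$, where $s$ counts the walls with $v(e)<u(e)$. By Lemma 1(b), it is odd exactly when $v=u$. Hence $\hat f=c$. ∎

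The walls crossing one cut can be lowered independently.

**Lemma 2.** *Let $e_1,\dots,e_m$ be the walls crossing $p$, and let $J_0$ be a set of other walls. There are numbers $\delta_a>0$ and open intervals $C_a$ of length less than $1$, with the sets $C_a+\mathbb Z$ pairwise disjoint, such that the following holds. Call the integer translates of $C_a$ the* slots *of $a$. For $X\subseteq\{e_1,\dots,e_m\}$, the timing $\tau^{J_0\cup X}$ arises from $\tau^{J_0}$ by subtracting $\delta_a$, for each $e_a\in X$, at all positions $\ge p$ lying in slots of $a$. No position leaves its slot.*

*Proof.* Consider the groups for $J_0\cup\{e_1,\dots,e_m\}$. Positions increase along a group, so the walls $e_a$ belong to distinct groups $G_a$. By the definition of $\tau^J$, adding $e_a$ to $J$ subtracts a fixed positive amount at the positions of $G_a$ after that link. These are its positions $\ge p$, and nothing else changes.

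To a group with first position $y$ and last position $z$, associate the interval $(\{\tau_y\}-n\varepsilon,\ \{\tau_z\}+\varepsilon)$. It contains $\tau^{J_0\cup X}_i-\lfloor\tau_i\rfloor$ for every $i$ in the group and every $X$. For small $\varepsilon$, these intervals have length less than $1$ and are disjoint modulo $1$. Let $C_a$ be the interval of $G_a$. ∎

We will use the following consequence.

> (∗) Moving timestamps within their slots can change the profile entry of two positions only if both lie in slots of the same $a$.

Indeed, in every other case either neither position moves, or their distance never becomes an integer.

**Scripts.** We encode profiles of bounded width by words, in the manner of the insertion encoding of permutations [1]. A *script* uses registers $R_1,\dots,R_r$, initially $0$. It has a dummy instruction at position $0$, where $\tau_0=0$. At each position $p\ge1$ it has an instruction $(\Delta,a,\beta,a')$, with *increment* $\Delta\in\mathbb N$ and $\beta\in\{0,1\}$, which means

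$$\lfloor\tau_p\rfloor=\lfloor\tau_{p-1}\rfloor+\Delta,\qquad \{\tau_p\}=R_a+\beta\,2^{-p},\qquad R_{a'}:=\{\tau_p\}.$$

Earlier phases are multiples of $2^{1-p}$ in $[0,1)$. So the new phase either equals $R_a$ or is inserted immediately above it. A deterministic finite automaton can therefore maintain the order among the register values and the phases of any fixed number of selected positions. In particular, the order of phases is MSO-definable in the script. A script is *valid* if $\tau$ is nondecreasing.

**Lemma 3.** *Every profile of width at most $b$ is generated by a valid script with $b+2$ registers.*

*Proof.* Call $i<p$ *open at $p$* if its outgoing link crosses $p$. A crossing link that is not a wall joins simultaneous positions, so it is $(p-1,p)$. Thus at most $b+1$ positions are open at $p$. We keep their generated phases in registers.

Let $i$ be the last position smaller than $p$ that precedes $p$ in the list. It is open at $p$. The phase of $p$ either equals that of $i$, or comes immediately after it among the phases of $0,\dots,p$. One instruction reproduces this, and stores the new phase in a free register. Every position open at $p+1$ is open at $p$ or equals $p$, so the invariant is preserved. ∎

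### 4.1 Decision procedures for ⊕EC_NTL

**Theorem 2.** *Over finite timed words, satisfiability and model checking for ⊕EC_NTL are EXPTIME-complete.*

*Proof.* Let $\mathcal A$ have at most $k$ clocks and constants at most $K$, where $k,K\ge2$. We decide emptiness of $L_\oplus(\mathcal A)$ in time polynomial in $|\mathcal A|\cdot(kK)^k$.

*A witness of small width.* Suppose the language contains a word with untimed part $\sigma$. Let $f$ be its membership function on profiles for this $\sigma$, and choose $u$ minimal with $f(u)=1$. If $m$ walls cross a cut $p$, then $\sum_X f(u_X)=1$, where $X$ ranges over the sets of these walls.

Fix a sequence of transitions and apply Lemma 2 with $J_0=\emptyset$. Each clock test concerns a pair $(i,j)$, where $j$ is the current position and $i$ is the last reset of the clock, or $0$. If the pair does not cross $p$, the outcome is independent of $X$, by (∗) and because positions $\ge p$ in slots of the same $a$ move together. If it crosses $p$, then $i$ is one of at most $k$ positions, and only the wall whose slots contain $i$ matters.

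So acceptance of the sequence depends on at most $k$ of the $m$ walls. If $m>k$, every sequence contributes an even amount to the sum, a contradiction. Hence $u$ has width at most $k$.

*Removing clocks.* By Lemma 3, $u$ has a script with $k+2$ registers. Truncating its increments at $K+1$ gives a $K$-equivalent profile. Build a VPA that reads a word together with such a script and simulates $\mathcal A$. It stores:

- the order among the register values, the phase of the previous position, and the phases of the last resets;
- for each clock, the sum of increments since its reset, truncated at $K+1$.

This information is updated deterministically and takes $(kK)^{O(k)}$ values. It decides validity and all guards, so numbers of accepting runs are preserved.

*Linear algebra* (cf. [16, 21]). Let $M_a$, $M_{c,\gamma}$, $M_{r,\gamma}$ be the matrices over $\mathbb F_2$ counting the internal, push and pop transitions of this VPA. Let $V$ be the least space of matrices that contains the identity and all $M_a$, and is closed under products and under the maps

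$$Y\mapsto\sum_{\gamma\ne\bot} M_{c,\gamma}\,Y\,M_{r,\gamma}.$$

This is the span of the run-counting matrices of well-matched words. By multilinearity, saturation computes a basis in polynomial time.

Every word consists of well-matched factors separated first by unmatched returns and then by unmatched calls. So close the span of the initial vector under $V$ and the matrices $M_{r,\bot}$. Then close the result under $V$ and the matrices $\sum_\gamma M_{c,\gamma}$. The language is nonempty iff some resulting basis vector has product $1$ with the final vector.

With Theorem 1, this decides satisfiability in exponential time. For model checking, use the transitions of $\mathcal B$ as input letters. Check deterministically that the input is an accepting run of $\mathcal B$, and run the automaton for $\neg\Phi$ on its labels. Some input has an odd number of accepting runs iff $\mathcal B$ violates $\Phi$.

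The lower bounds already hold for EC_NTL over finite words [11, Theorem 4]. ∎

## 5 Expressiveness Results

**Definition 1.** An *$m$-cube*, for $m\ge1$, consists of a timed word $w$, timestamps $t_1<\dots<t_m$ of $w$, and reals $t'_a>t_a$, such that:

- no interval $(t_a,t'_a]$ contains a timestamp of $w$;
- the *span* $[t_1,t'_m]$ has length less than $1$.

For $x\in\{0,1\}^m$, the word $w_x$ is obtained by moving all positions with timestamp $t_a$ to $t'_a$, for each $a$ with $x_a=1$. The cube is *odd* for a language $L$ if $w_x\in L$ for an odd number of $x$. The *degree* of $L$ is the supremum of the dimensions of its odd cubes, or $0$ if there are none.

Fixing some coordinates of a cube gives another cube, called a *face*. An odd cube has an odd face with any prescribed nonempty set of free coordinates. Degree at most $d$ means that, on every cube, membership is a polynomial of degree at most $d$ over $\mathbb F_2$.

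**Lemma 4.** *Let $\mathcal A$ have $k$ clocks. On any cube, whether a fixed sequence of transitions is an accepting run on $w_x$ depends on at most $2k$ coordinates. Hence $L_\oplus(\mathcal A)$ has degree at most $2k$.*

*Proof.* A clock test on $(i,j)$ is independent of $x$ if both positions are inside the span or both are outside.

If only $j$ is inside, then $i$ is one of at most $k$ last resets before the span. The test can depend on $x_a$ only if $\tau_i+\mathbb Z$ meets $[t_a,t'_a]$. For each $i$, this happens for at most one $a$.

If only $i$ is inside, it is one of at most $k$ last resets on leaving the span. Its timestamp depends on at most one coordinate.

For $m>2k$, each sequence of transitions is therefore accepting for an even number of $x$. ∎

**Example.** Take the timestamps $i/m$ and $1+i/m$ for $0\le i<m$, and allow each of the latter to be delayed by $1/(2m)$. The number of pairs of events at distance $1$ is the number of zeros of $x$. So "some two events are at distance $1$" has infinite degree.

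On the other hand, "an odd number of pairs of events are at distance $1$" is expressible in ⊕EC_NTL: apply $\oplus q$ to "$q$ holds at exactly two positions, and they are at distance $1$". Flipping any coordinate changes its truth value. By Lemma 4, neither this language nor its complement has the form $L(\mathcal A)$.

**Theorem 3.** *A definable language of finite timed words over a pushdown alphabet is expressible in ⊕EC_NTL iff it has finite degree. A sentence can be computed from the metric MSO definition and a bound on the degree.*

Necessity follows from Theorem 1 and Lemma 4. For sufficiency, let $L$ have degree at most $d$ and be defined with constants at most $K$, where $K\ge1$. Put $b=Kd+1$. Call a profile $u$ *narrow* if it has width at most $b$ and $u(e)\le 2K+1$ for every wall $e$. We show that only narrow profiles contribute to Proposition 1, and that a VPTA can sum over them.

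**Lemma 5.** *Let $f$ be the membership function of $L$ for a fixed untimed word. If $u$ is not narrow, then $\hat f(u)=0$.*

*Proof.* Suppose first that some wall $e=(i,j)$ has $u(e)>2K+1$, that is, $\tau_j-\tau_i\ge K+1$. By (2), adding $e$ to $J$ changes only entries $(y,z)$ with $y\le i<j\le z$. These entries are always at least $2K+1$. By $K$-invariance, the terms of $\hat f(u)$ cancel in pairs.

Suppose now that at least $Kd+2$ walls cross a cut $p$. Fix a set $J_0$ of other walls, apply Lemma 2, and put $T=\tau^{J_0}_{p-1}$. At most one crossing wall has a slot containing $T$. Fix whether this wall is lowered. It suffices to show that the sum over the remaining crossing walls vanishes. There are more than $Kd$ of them.

Their slots avoid $T+\mathbb Z$. A slot after $T$ contains only positions $\ge p$. It is either *near*, meaning contained in $(T+i,T+i+1)$ for some integer $0\le i<K$, or *far*, meaning beyond $T+K$. A slot before $T$ contains no position $\ge p$.

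For each remaining wall $e_a$, we carry out its shift in three stages.

1. Move the timestamps in its near slots towards the right ends of these slots. Stop when all of them are later, relative to their slots, than every timestamp in its far slots.
2. Subtract $\delta_a$ from all timestamps in its far slots, in a single step.
3. Move the timestamps in its near slots to their final values.

Stages 1 and 3 can be performed by finitely many *elementary steps*. Such a step changes one timestamp value within its slot, without meeting or passing another value.

Stage 2 preserves $K$-equivalence, however far the other shifts have progressed. By (∗), only pairs in slots of $a$ need checking, and only those involving a far position. Two far positions move together. A near position stays strictly later than a far one relative to their slots. A position before $p$ is more than $K$ time units away from a far one.

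Write the difference between the start and the end of each shift as the sum of the differences across its steps. The sum we are evaluating then splits into terms, one for each choice of a step for every wall. Each term sums $f$ over all ways of being just before or just after the chosen steps.

If some chosen step is a stage 2, the term vanishes by $K$-invariance. Otherwise more than $Kd$ elementary steps are chosen, in distinct near slots. More than $d$ of them lie in the same interval $(T+i,T+i+1)$. After fixing the other steps, they form a cube of dimension greater than $d$. This cube is not odd, so the term vanishes again. ∎

Call $(h,l)$ a *test pair* of $u$ if $\tau_h<\tau_l$ and the cycle from $h$ to $l$ visits no position $y$ with $h<y<l$.

**Lemma 6.** *We have $u\le v$ iff $u(h,l)\le v(h,l)$ for all test pairs of $u$. If $u$ is narrow, every test pair has $u(h,l)\le2K+1$, and the test pairs crossing any one cut have at most $b(K+2)$ distinct left ends.*

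*Proof.* Assume the inequalities for test pairs. We prove them for all $h<l$ by induction on $l-h$. The case $\tau_h=\tau_l$ is trivial. For any other pair that is not a test pair, the cycle from $h$ to $l$ visits some $y$ with $h<y<l$. By (1),

$$\{\tau_l-\tau_h\}=\{\tau_y-\tau_h\}+\{\tau_l-\tau_y\},$$

so the integer parts add up as well. The inequality $u(i,j)\le v(i,j)$ says that the distance in $v$ is at least $\lfloor\tau_j-\tau_i\rfloor$, strictly so when $\{\tau_j-\tau_i\}>0$. Adding the inequalities for $(h,y)$ and $(y,l)$ gives the one for $(h,l)$.

For a test pair $(h,l)$, the cycle from $h$ to $l$ must use a link $(i,j)$ with $i\le h<l\le j$. This link is a wall. If $u$ is narrow, it follows that $u(h,l)\le2K+1$.

Now fix a cut $p$ and a wall $(i,j)$ crossing it. Consider the test pairs crossing $p$ that use this wall, and suppose $i<h<h'<p$, where $h,h'$ are two of their left ends. The cycle from $h$ to $i$ avoids $h'$, so $h'$ lies on the cycle from $i$ to $h$. The part from $h'$ to $h$ cannot consist of ties, since ties increase positions. By (1), $\{\tau_{h'}-\tau_i\}<\{\tau_h-\tau_i\}$. Since $\tau_{h'}\ge\tau_h$, we get

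$$\lfloor\tau_{h'}-\tau_i\rfloor>\lfloor\tau_h-\tau_i\rfloor.$$

These integers belong to $\{0,\dots,K\}$. Counting $i$ itself, each of the at most $b$ walls accounts for at most $K+2$ left ends. ∎

*Proof of Theorem 3.* Let $(\sigma,\tau')$ have profile $v$. By Proposition 1 and Lemma 5, it belongs to $L$ iff there is an odd number of pairs $(u,J)$ such that

$$u \text{ is narrow},\qquad J \text{ is a set of walls of } u,\qquad (\sigma,u_J)\in L,\qquad u\le v. \tag{3}$$

We build a VPTA with one accepting run for each such pair.

For narrow $u$, Lemma 6 shows that $N=b(K+2)$ clocks suffice to check $u\le v$. Allocate a clock to each left end of a test pair, and release it after the last test from that position. A *code* of $u$ consists of:

- a script with $b+2$ registers that generates $u$;
- a guard and a reset set over these $N$ clocks at each position, imposing exactly the lower bounds of the test pairs.

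Every positive delay of $u$ is a test pair, so increments are at most $K+1$. Thus codes are words over a fixed finite alphabet, and every narrow profile has one by Lemma 3. Call the lexicographically least code of $u$ *canonical*. Represent $J$ by the left ends of its walls.

We claim that the triples $(\sigma,\text{canonical code of }u,J)$ satisfying the first three conditions of (3) form an untimed MSO-definable language.

The order of phases is definable in a script. So is the statement that the increments between two positions sum to a given constant. Hence validity, links, walls, narrowness, test pairs, and correctness of guards and resets are definable. Two scripts generate the same profile iff they have the same increments and the same order of phases. Quantifying over a second code by set variables, we can therefore define canonicity.

The $J$-groups are definable too, so (2) defines every bounded entry of $u_J$. Substituting these definitions for the metric atoms in the definition of $L$ expresses $(\sigma,u_J)\in L$. This proves the claim.

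By Fact 1, a deterministic VPA accepts these triples. Our VPTA guesses the code and $J$ letter by letter, simulates this VPA, and executes the guards and resets in the code. Its accepting runs correspond bijectively to the pairs in (3). Theorem 1 supplies the sentence. ∎

**Corollary 1.** *Every complementable language of finite timed words is expressible in ⊕EC_NTL. A sentence can be computed from VPTA for the language and its complement.*

*Proof.* Let the two automata have $k$ and $k'$ clocks, and fix a cube. By Lemma 4, each $x$ has a *certificate*, that is, a partial assignment which agrees with $x$ and forces the answer. Positive certificates have size at most $2k$, and negative ones at most $2k'$.

We apply the classical decision-tree argument [12]. Choose a positive certificate consistent with the answers so far, rejecting if there is none, and query its coordinates. It conflicts with every negative certificate. So each round queries a new coordinate of every negative certificate that is still consistent. After at most $2k'$ rounds the answer is known.

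The tree has depth at most $4kk'$. In a cube of larger dimension, every leaf covers an even number of points. Hence the degree is at most $4kk'$, and Theorem 3 applies. ∎

In particular, ⊕EC_NTL contains both EC_NTL and ECNA, as well as any other negation-closed formalism that translates into VPTA over finite words.

## 6 Adding Timing Operators

A *timing operator* is a timed language $P$ over an alphabet $\Gamma$ of internal letters. The logic ⊕EC_NTL[$P$] has the additional atomic sentences

$$P[\varphi_a]_{a\in\Gamma},$$

where the $\varphi_a$ are EC_NTL formulas. To evaluate such a sentence, keep the positions at which exactly one $\varphi_a$ holds, label each with that $a$, and retain the timestamps. The sentence is true if the result is a nonempty timed word in $P$.

Thus the nesting structure may be used to select a sequence of events, and the operator judges that sequence. For example, every timed automaton and every formula of Metric Temporal Logic with past gives a definable timing operator.

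**Theorem 4.** *Let $P$ be a fixed timing operator definable in metric MSO. Over finite timed words, the following dichotomy holds.*

*(a) If $P$ has finite degree, then ⊕EC_NTL[$P$] and ⊕EC_NTL are equally expressive. Satisfiability and model checking for ⊕EC_NTL[$P$] are EXPTIME-complete.*

*(b) If $P$ has infinite degree, both problems are undecidable.*

*Proof of (a).* By Theorems 3 and 1, $P=L_\oplus(\mathcal A_P)$ for a fixed automaton. Use $\oplus$ to introduce fresh propositions that are equivalent, at all positions, to the arguments $\varphi_a$. An application of $P$ to propositions is recognized by running $\mathcal A_P$ on the selected positions, with its clocks started at the first of them. Each application adds a constant number of clocks and multiplies the number of states by a constant. The proofs of Theorems 1 and 2 then apply. ∎

We prove (b) by a reduction from the following undecidable problem: given two context-free grammars $G_1,G_2$, do they generate a common word? Map each binary word $b_1\dots b_n$ to $0\#1\#b_1\#\dots b_n\#$. We may then assume that there are three terminals, called *colours*, that every generated word contains all three, and that adjacent letters differ.

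A model of our sentence will contain four colour words $z_0,\dots,z_3$. The operator $P$ will force each to be a subsequence of the next. The stack will force $|z_0|=|z_3|$, and will check $z_1$ against $G_1$ and $z_2$ against $G_2$. Using returns to exclude insertion errors is an idea from the undecidability proof in [11]. The work lies in obtaining the subsequence relation from an arbitrary $P$.

**Choosing an offset.** Let $P$ be $K$-invariant. An *offset* is an integer $e$ with $1\le|e|\le K$. It is *occupied* in a cube with span $S$ if $S+e$ contains a timestamp. This does not depend on $x$, since $S+e$ is disjoint from $S$. Passing to a face can only shrink the set of occupied offsets.

**Lemma 7.** *Let $P$ be a definable timing operator of infinite degree. There are a set $D$ of offsets, an offset $c\in D$, and integers $m_0,\ell\ge1$ with the following properties.*

*(i) For every $m\ge1$ there is an odd $m$-cube whose occupied offsets belong to $D$, and in which each $t_a$ is the timestamp of at most $\ell$ positions.*

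*(ii) In every odd $m_0$-cube whose occupied offsets belong to $D$, the offset $c$ is occupied.*

*Proof.* Choose $D$ minimal under inclusion such that there are odd cubes of unbounded dimension with all occupied offsets in $D$. Taking faces gives such cubes in every dimension.

In a cube without occupied offsets, all the words $w_x$ have $K$-equivalent profiles, so the cube is not odd. Hence $D\neq\emptyset$. Choose any $c\in D$. Minimality, applied to $D\setminus\{c\}$, gives $m_0$ satisfying (ii).

Let $r$ be the quantifier rank of a definition of $P$. The positions with timestamp $t_a$ form a block, and they all have the same order and metric relations to any position outside it. Replace the label word of this block by one satisfying the same untimed MSO sentences of rank $r$. This preserves membership of every $w_x$ in $P$: in the Ehrenfeucht–Fraïssé game, Duplicator uses her winning strategy inside the block and copies moves outside. There are finitely many rank-$r$ types, so blocks of bounded length suffice. ∎

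**The sentence.** Its models consist of a *frame* and nine *instances*, which occupy disjoint sets of positions and use separate propositions. The frame satisfies three requirements.

- **(F1) Windows.** For $j=0,\dots,3$, two uniquely marked positions delimit a closed time interval $W_j$ of length less than $1$, and $W_{j+1}=W_j+c$ for $j\le2$. The windows are disjoint. Whatever the sign of $c$, the outer ones are $W_0$ and $W_3$.
- **(F2) Cells.** Between the markers of $W_j$ lies a sequence of *cells*. A cell is a closed time interval, delimited by an opening position carrying a colour and by a closing position. Each cell ends strictly earlier than the next begins. Adjacent cells have different colours. The colours spell a word $z_j$.
- **(F3) Stack.** Opening positions are calls in the earlier outer window and returns in the later one. In $W_1$ and $W_2$ they are internal, and additional calls and returns bracket a derivation tree of $z_1$ in $G_1$ and of $z_2$ in $G_2$, respectively. All other positions are internal, and the whole word is well matched.

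There is one instance $(j,\gamma)$ for each $j\in\{0,1,2\}$ and each colour $\gamma$. Its positions carry letters of $\Gamma$ and satisfy five requirements.

- **(I1) Switches.** The instance is a sequence of *fixed* positions and *switches*. A switch is a *low* block followed by a *high* block, with the same nonempty label word of length at most $\ell$. The positions of a block are simultaneous, and no other position of the instance has their timestamp. All switches lie between the markers of $W_j$.
- **(I2) Empty offsets.** No position of the instance has its timestamp in $W_j+e$ for an offset $e\notin D$.
- **(I3) Source cells.** At least $m_0$ switches lie between the delimiters of each $\gamma$-cell of $W_j$.
- **(I4) Target cells.** Every position of the instance with timestamp in $W_j+c$ lies between the delimiters of a $\gamma$-cell of $W_{j+1}$.
- **(I5) Oddness.** Keep all fixed positions and one block from each switch. An odd number of these selections belong to $P$.

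All requirements except (I5) are conjunctions of VPA conditions and EC_NTL formulas. In particular, membership of a timestamp in $W_j+e$ is tested by event-clock modalities that refer to the two unique markers. By Fact 1 and Theorem 1, these requirements are effectively expressible in ⊕EC_NTL.

Requirement (I5) is the sentence

$$\oplus q.\ \Bigl(\Theta\wedge P\bigl[\,a\wedge(\mathit{fixed}\vee(\mathit{low}\wedge\neg q)\vee(\mathit{high}\wedge q))\,\bigr]_{a\in\Gamma}\Bigr),$$

written with the propositions of the instance. Here $\Theta$ is the regular condition that $q$ holds only on switches of the instance and is constant on each switch.

Let $\Phi$ be the conjunction of all these requirements.

**Soundness.** Take a model of $\Phi$ and a $\gamma$-cell $Z$ of $W_j$, where $j\le2$. By (I1), (I3) and (I5), the selections of instance $(j,\gamma)$ form an odd cube. Choose $m_0$ switches in $Z$, and take an odd face with these free coordinates.

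The span $S$ of this face is contained in $Z$. By (I2), its occupied offsets belong to $D$. By Lemma 7(ii), the interval $S+c$ contains a timestamp of the instance. By (I4), $Z+c$ therefore meets a $\gamma$-cell of $W_{j+1}$.

Choose one such cell for each $Z$. This defines a colour-preserving map from the cells of $W_j$ to those of $W_{j+1}$. It is weakly increasing because cells are disjoint intervals. It is strictly increasing because adjacent cells have different colours. Hence $z_j$ is a subsequence of $z_{j+1}$.

By (F3), $|z_0|=|z_3|$. So all four words are equal, and both grammars generate them.

**Completeness.** Let both grammars generate $z$. Choose $W_0$, and in its interior choose disjoint cells of positive length that spell $z$. Translate them by $c$, $2c$ and $3c$. Add the calls and returns required by (F3), giving the derivation brackets the timestamps of neighbouring frame positions.

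Fix $(j,\gamma)$, and let $s\ge1$ be the number of occurrences of $\gamma$ in $z$. Take an odd cube of dimension $sm_0$ from Lemma 7(i), with span $S$. Let $Y$ consist of all integer translates of its timestamps and of the numbers $t'_a$. Enlarge $S$ on both sides to a closed interval $S^+$ of length less than $1$ that contains no further point of $Y$.

Since $S\cap Y$ is finite, there is an increasing piecewise linear bijection $h:S^+\to W_j$ such that:

- every point of $S\cap Y$ is mapped into the interior of a $\gamma$-cell;
- the $i$-th batch of $m_0$ consecutive intervals $[t_a,t'_a]$ is mapped into the $i$-th $\gamma$-cell.

Both $S^+$ and $W_j$ are shorter than $1$. So $h$ extends to an increasing bijection of $\mathbb R$ with $h(t+1)=h(t)+1$. Such a map preserves profiles, and the image of the cube is still odd.

Use this image as instance $(j,\gamma)$, with low blocks at $h(t_a)$ and high blocks at $h(t'_a)$. Requirements (I1), (I3) and (I5) hold by construction. For an offset $e$, a timestamp of the instance in $W_j+e$ comes from a timestamp in $S+e$, and it belongs to $h(S\cap Y)+e$. This gives (I2) and (I4).

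Merging the frame and the nine instances in order of time yields a model of $\Phi$.

Thus $\Phi$ is satisfiable iff the grammars generate a common word. Model checking is undecidable too, by checking a VPTA that accepts every word against $\neg\Phi$. This proves Theorem 4(b). ∎

## 7 Conclusions

Over finite timed words, parity quantifiers can be added to EC_NTL without raising the complexity of satisfiability or model checking. Among the languages definable in metric MSO, the resulting logic expresses exactly those of finite degree, including all complementable VPTA languages. Every definable timing operator is either redundant in this logic or makes it undecidable.

The maximality theorem concerns extensions that retain the parity quantifier. Its proof also interleaves several arguments of $P$ in one word, which is why $P$ may not have calls and returns of its own. Theorem 3 has no such restriction, and we leave open whether it can be removed from Theorem 4. We also leave open the case of infinite words, where the number of runs need not have a parity.

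## References

[1] M. Albert, S. Linton, N. Ruškuc. The insertion encoding of permutations. *Electron. J. Combin.* 12, 2005.

[2] R. Alur, D. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.

[3] R. Alur, K. Etessami, P. Madhusudan. A temporal logic of nested calls and returns. *TACAS*, 2004.

[4] R. Alur, T. Feder, T. Henzinger. The benefits of relaxing punctuality. *J. ACM* 43, 1996.

[5] R. Alur, L. Fix, T. Henzinger. Event-clock automata: a determinizable class of timed automata. *Theor. Comput. Sci.* 211, 1999.

[6] R. Alur, T. Henzinger. Back to the future: towards a theory of timed regular languages. *FOCS*, 1992.

[7] R. Alur, P. Madhusudan. Visibly pushdown languages. *STOC*, 2004.

[8] M. Bojańczyk, E. Kelmendi, R. Stefański, G. Zetzsche. Extensions of ω-regular languages. *LICS*, 2020.

[9] M. Bojańczyk, B. Klin, J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. *LICS*, 2021. arXiv:2104.02438.

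[10] L. Bozzelli, A. Murano, A. Peron. Event-clock nested automata. *LATA*, 2018. arXiv:1711.08314.

[11] L. Bozzelli, A. Murano, A. Peron. Timed context-free temporal logics. *GandALF*, EPTCS 277, 235–249, 2018. arXiv:1911.08406.

[12] H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theor. Comput. Sci.* 288, 2002.

[13] L. Clemente, S. Lasota. Timed pushdown automata revisited. *LICS*, 2015. arXiv:1503.02422.

[14] A. Dermenjian, C. Hohlweg, V. Pilaud. The facial weak order and its lattice quotients. *Trans. Amer. Math. Soc.* 370, 2018.

[15] T. Henzinger, J.-F. Raskin, P.-Y. Schobbens. The regular real-time languages. *ICALP*, 1998.

[16] S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, J. Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. *Log. Methods Comput. Sci.* 9, 2013.

[17] B. Klin, S. Lasota, S. Toruńczyk. Nondeterministic and co-nondeterministic implies deterministic, for data languages. *FoSSaCS*, 2021.

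[18] K. Madnani, S. N. Krishna, P. Pandya. Partially punctual metric temporal logic is decidable. arXiv:1404.6965, 2014.

[19] J. Ouaknine, J. Worrell. On the decidability and complexity of Metric Temporal Logic over finite words. *Log. Methods Comput. Sci.* 3, 2007.

[20] K. Quaas. Verification for timed automata extended with unbounded discrete data structures. arXiv:1403.6303, 2014.

[21] M.-P. Schützenberger. On the definition of a family of automata. *Inform. Control* 4, 1961.

[22] N. V. Tang, M. Ogawa. Event-clock visibly pushdown automata. *SOFSEM*, 2009.
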